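# The Smoothed Complexity of Adaptively Refined MIP Relaxations for Mixed-Integer Nonlinear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixed-integer nonlinear program (MINLP) can be solved to accuracy $\epsilon$ by a sequence of adaptively refined mixed-integer linear (MIP) relaxations. In the worst case, a smooth nonlinearity of $d$ variables requires order $\epsilon^{-d/2}$ simplices. We prove that a small perturbation removes this behavior. Consider a bounded MINLP with $m$ nonlinear inequalities of fixed dimension $d$ with Lipschitz gradients. Add to each an affine function with independent Gaussian coefficients of standard deviation $\sigma$. The objective and the mixed-integer linear part are arbitrary and are not perturbed. With probability $1-\delta$, a slight variant of the algorithm of Burlacu, Geißler, and Schewe stops after
$$O\big(m\,(1+m/(\sigma\delta))^{d/2}\log(1/\epsilon)\big)$$
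iterations. The constant depends only on $d$ and the Lipschitz constant. The same expression bounds the size of the smallest sufficient relaxation, and this size bound is tight in $m$, $\sigma$, and $\epsilon$ for large $m$, small $\sigma$, and $\epsilon\to0$. The proof rests on an isolation theorem that needs no constraint qualification. For general nonlinear equations the result fails. A logarithmic bound holds again for equations with an error bound if costs and inequality right-hand sides are perturbed. This covers a model of compressor energy minimization in gas networks.

*Key words and phrases.* Mixed-Integer Nonlinear Programming, Piecewise Linear Relaxation, Adaptivity, Smoothed Analysis, Isolation Lemma, Gas Transport Optimization.

## 1. Introduction

Piecewise linear relaxations hand the solution of an MINLP over to an MIP solver [11]. The obstacle is their size. Burlacu, Geißler, and Schewe [5] therefore start from coarse triangulations and bisect a simplex only if the current MIP solution lies in it and violates the corresponding constraint. Related partitioning schemes are studied in [13, 17].

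The analysis in [5] gives finite termination and a bound of order $\epsilon^{-O(d^2)}$ for the number of simplices of a Lipschitz nonlinearity in $d$ variables. The computations look very different. In the gas network example of [5], the last MIP has 1154 binary variables, against 21 735 for a non-adaptive relaxation of the same accuracy. A worst-case analysis cannot explain this. Already for minimizing $y+y'$ subject to $-\|u\|^2\le y$ and $\|u\|^2\le y'$, every simplex of the concave term must have diameter $O(\sqrt\epsilon)$, and adaptivity is of no use.

We analyze the method in the smoothed model of Spielman and Teng [20]. An adversary chooses an MINLP with smooth nonlinear inequalities of fixed dimension, and a small random affine function is added to each of them. We show that the number of iterations and the size of all MIPs are then, with high probability, polynomial in the number of nonlinearities and the inverse noise level, and *linear in $\log(1/\epsilon)$*. The bound does not depend on the number of variables, the linear constraints, or the objective. A lower bound determines the worst smoothed size of a sufficient relaxation up to a factor depending only on $d$. We count MIPs and their sizes, and make no claim about the time needed to solve one MIP.

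We point out two differences from earlier analyses. First, work on the cluster problem in spatial branch-and-bound [9, 12] obtains few boxes per scale by assuming growth conditions at the minimizers. Such conditions are generic under perturbation of the objective and the right-hand sides [8], but genericity gives no constants. In our model they need not hold at all, since the objective may be zero. Second, the isolation lemma [16] and its smoothed versions [3, 19] separate the best solution from its competitors by a gap. They concern integer variables, and no such gap exists for continuous ones.

Our replacement for the gap is the following statement. With high probability, the optimal solution remains optimal when all nonlinear constraints are relaxed *simultaneously* by small quadratic functions centered at it. Hence every better point violates some constraint by an amount that is quadratic in its distance from the optimum, measured in the variables of that constraint.

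The proof maps perturbations injectively to good perturbations. This idea goes back to Ta-Shma's proof of the isolation lemma [21]. Friedlander [10] uses translated normal cones in a similar way for random costs over 0/1 polytopes, and our lower bound uses the same change of variables. Smoothed bounds are also known for low-rank quasi-concave minimization [14] and for local methods [7]. We know of no earlier bound of the above kind for MIP relaxations.

Section 2 states the problem and the algorithm. Section 3 contains the isolation theorem, the upper and lower bounds, and the results on equations. Section 4 applies the latter to gas networks, and Section 5 concludes.

## 2. Problem Statement and Algorithm

We study problems of the form
$$\min\; c^\top x\quad\text{s.t.}\quad f_j(u_j)\le y_j\ \text{ for } j=1,\dots,m,\qquad x\in X. \tag{P}$$
The compact set $X\subset\mathbb R^n$ is described by linear constraints and integrality conditions. The quantities $u_j=u_j(x)\in[0,1]^d$ and $y_j=y_j(x)\in\mathbb R$ are affine functions of $x$, and each $f_j\colon[0,1]^d\to\mathbb R$ is continuous. All upper bounds remain valid if some nonlinearities have fewer than $d$ arguments. Sums of such functions are modeled with one variable $y_j$ per term. In particular, quadratic inequalities fit into (P) with $d=1$. Throughout, $\|\cdot\|$ is the Euclidean norm.

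**Definition 2.1.** A random vector is *$\phi$-random* if its entries are independent and have unimodal densities bounded by $\phi$.

Gaussian entries with standard deviation $\sigma$ give $\phi=1/(\sqrt{2\pi}\sigma)$. For a $\phi$-random vector $\omega=(a_j,b_j)_{j=1}^m$, the perturbed problem $(\mathrm P^\omega)$ has the nonlinearities
$$f_j^\omega(u)=f_j(u)+a_j^\top u+b_j .$$
This is the problem to be solved.

**Definition 2.2.** A relaxation is *$\epsilon$-sufficient* if it is infeasible or has an optimal solution that violates no nonlinear constraint by more than $\epsilon$.

Finding such a relaxation is the goal in [5]. It yields either a proof of infeasibility or an almost feasible point that is at least as good as every feasible point.

### 2.1. MIP Relaxations

We start from the Kuhn triangulation of $[0,1]^d$ into $d!$ simplices and refine by Maubach's bisection [15]. For $d\le3$ this is the longest-edge bisection used in [5]. In higher dimensions the longest-edge rule can degenerate [1].

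A simplex obtained by $ld+r$ bisections, $0\le r<d$, has *level* $l$. We need one property from [15]: $d$ rounds of bisection turn a Kuhn triangulation of a cube into Kuhn triangulations of its $2^d$ subcubes. Consequently:

**(B)** Every simplex of level $l$ lies in a dyadic cube of side $2^{-l}$, and each such cube contains fewer than $2^dd!$ simplices of level $l$.

Let $I_Sf$ be the affine interpolant of $f$ at the vertices of $S$, and put
$$o_j(S)=\max_S\,(I_Sf_j-f_j),\qquad e_j(S)=o_j(S)+\max_S\,(f_j-I_Sf_j).$$
Neither quantity changes when an affine function is added to $f_j$. We assume that, for some $M>0$ and $\alpha\in(0,2]$,
$$e_j(S)\le M\,2^{-\alpha l}\quad\text{for all } j \text{ and all simplices } S \text{ of level } l. \tag{1}$$
If all gradients are $L_f$-Lipschitz, then (1) holds with $\alpha=2$ and $M=dL_f/4$. If the functions themselves are $L_f$-Lipschitz, it holds with $\alpha=1$ and $M=\sqrt dL_f$. Both follow from $\sum_i\theta_i\|v_i-u\|^2\le d\,4^{-l}/4$ for a convex combination $u=\sum_i\theta_iv_i$ of the vertices.

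Fix $0<\epsilon<M$. We call $S$ *final* for $j$ if $e_j(S)\le\epsilon$. Final simplices are never bisected. Bisecting all other simplices exhaustively gives a finite triangulation $\mathcal T_j^\epsilon$.

Define $\underline f_{j,S}=I_Sf_j-o_j(S)$ if $S$ is final, and $\underline f_{j,S}=I_Sf_j-o_j(S)-\epsilon$ otherwise. On $S$ we then have
$$\begin{aligned} f_j-\epsilon&\le \underline f_{j,S}\le f_j &&\text{if $S$ is final},\\ f_j-2e_j(S)&< \underline f_{j,S}\le f_j-\epsilon &&\text{otherwise}.\end{aligned}\tag{2}$$
Put $\underline f^\omega_{j,S}(u)=\underline f_{j,S}(u)+a_j^\top u+b_j$. For triangulations $\mathcal T=(\mathcal T_1,\dots,\mathcal T_m)$, the relaxation $\Pi(\mathcal T)$ minimizes $c^\top x$ over those $x\in X$ for which every $j$ has a *selected* simplex $S_j\in\mathcal T_j$ with
$$u_j\in S_j\quad\text{and}\quad y_j\ge \underline f^\omega_{j,S_j}(u_j).$$
For fixed $d$, the standard models [11, 22] express these conditions with a number of variables and constraints linear in the total number of simplices.

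### 2.2. The Algorithm

We write $x\prec x'$ if $(c^\top x,x_1,\dots,x_n)$ is lexicographically smaller than the corresponding vector of $x'$. Every nonempty compact set has a *first* point in this order. For an MIP it is found with at most $n+1$ solves, and with one if the optimum is unique.

**Algorithm 1** (Adaptive refinement)

*Require:* Problem $(\mathrm P^\omega)$ and an accuracy $\epsilon>0$.
*Ensure:* An $\epsilon$-sufficient relaxation is found.

1. Let every $\mathcal T_j$ be the Kuhn triangulation.
2. If $\Pi(\mathcal T)$ is infeasible, return *infeasible*. Otherwise let $x$ be its first feasible point, with selected simplices $S_1,\dots,S_m$.
3. If $f_j^\omega(u_j)\le y_j+\epsilon$ for all $j$, return $x$.
4. For every $j$ such that $f_j^\omega(u_j)>y_j$ and $S_j$ is not final, bisect $S_j$. Go to Step 2.

By (2), a violation larger than $\epsilon$ occurs only on a simplex that is not final. Hence the algorithm always terminates.

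**Remark 2.3.** Apart from the bisection rule for $d\ge4$, Algorithm 1 differs from [5] in three details, and our proof uses each of them. Ties are broken consistently. Violations below $\epsilon$ also trigger a bisection. Simplices that are not final are relaxed by an extra $\epsilon$. Some rule for ties is unavoidable: for $c=0$, a solver could return a violating point in every coarse simplex in turn.

## 3. Theoretical Results

We first prove the isolation theorem and deduce the complexity of Algorithm 1. We then give the lower bound and turn to equations.

### 3.1. Isolation by Perturbed Constraints

In this subsection, $Y\subset\mathbb R^n$ is an arbitrary compact set, ordered by $\prec$. For finitely many indices $j$, let $g_j\colon Y\to\mathbb R$ be lower semicontinuous, and let $u_j\colon Y\to[0,1]^{d_j}$ be continuous, where $d_j\ge0$. For $\omega=(a_j,b_j)_j$ put
$$g_j^\omega(x)=g_j(x)+a_j^\top u_j(x)+b_j .$$
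We add a symbol $\bot$ with $x\prec\bot$ for all $x\in Y$, and declare it the first point of the empty set. Let $x^*(\omega)$ be the first point of $\{x\in Y: g_j^\omega(x)\le0\text{ for all }j\}$.

**Lemma 3.1.** *Let $\mathcal L$ be a finite set, and let $\ell\colon Y\cup\{\bot\}\to\mathcal L$ be a Borel map. Let $q_j\colon Y\to\mathbb R$ be upper semicontinuous, and let $\tau_\lambda$, $\lambda\in\mathcal L$, be vectors of the same format as $\omega$. Suppose that the functions $\psi_{j,\lambda}=q_j+g_j^{\tau_\lambda}-g_j$ satisfy*

*(i) $\psi_{j,\ell(x)}(x)=0$ for all $x\in Y$, and*

*(ii) $\psi_{j,\ell(x)}(x')\ge0$ for all $x\in Y\cup\{\bot\}$ and $x'\in Y$ with $x'\prec x$.*

*Let $\rho_i=\max_\lambda\tau_{\lambda,i}-\min_\lambda\tau_{\lambda,i}$ for each coordinate $i$. If $\omega$ is $\phi$-random, then with probability at least $1-\phi\sum_i\rho_i$, every $x\prec x^*(\omega)$ has an index $j$ with*
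$$g_j^\omega(x)>\psi_{j,\ell(x^*(\omega))}(x).$$

*Proof.* Let $\hat x(\omega)$ be the first point of $\{x\in Y: g_j^\omega(x)\le q_j(x)\text{ for all }j\}$. This set-valued map has a closed graph and compact values. Applying the measurable maximum theorem [2, Theorem 18.19] to the $n+1$ criteria in turn shows that $\hat x$ is Borel. Thus the sets
$$\Omega_\lambda=\{\omega:\ell(\hat x(\omega))=\lambda\}$$
form a finite Borel partition of the space of perturbations.

Let $\omega\in\Omega_\lambda$ and $\omega'=\omega+\tau_\lambda$. By the definition of $\psi_{j,\lambda}$,
$$g_j^{\omega'}=(g_j^\omega-q_j)+\psi_{j,\lambda}. \tag{3}$$
If $x\prec\hat x(\omega)$, then $g_j^\omega(x)>q_j(x)$ for some $j$. So (3) and (ii) give
$$g_j^{\omega'}(x)>\psi_{j,\lambda}(x)\ge0. \tag{4}$$
If $\hat x(\omega)\ne\bot$, then (3) and (i) show that $\hat x(\omega)$ is feasible for $\omega'$. In either case $x^*(\omega')=\hat x(\omega)$.

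This has two consequences. By (4), the assertion holds for every $\omega'\in\Omega_\lambda+\tau_\lambda$. Moreover, these translates are pairwise disjoint, because $\lambda=\ell(x^*(\omega'))$ is determined by $\omega'$. With $\varphi_i$ denoting the density of the $i$th entry, their union has probability
$$\sum_\lambda\int_{\Omega_\lambda}\prod_i\varphi_i(\omega_i+\tau_{\lambda,i})\,d\omega\;\ge\;\prod_i\int_{\mathbb R}\min_\lambda\varphi_i(t+\tau_{\lambda,i})\,dt .$$
For $0<h<\phi$, the set $\{\varphi_i>h\}$ is an interval. The intersection of its translates by the numbers $-\tau_{\lambda,i}$ is shorter by at most $\rho_i$. Integration over $h$ shows that the $i$th factor is at least $\max\{0,1-\phi\rho_i\}$. Hence the product is at least $1-\phi\sum_i\rho_i$. □

**Theorem 3.2.** *Let $\omega$ be $\phi$-random and $\mu,\eta>0$. With probability at least $1-3\mu\phi\sum_jd_j$, there are points $p_j\in[0,1]^{d_j}$ such that every $x\in Y$ with $x\prec x^*(\omega)$ has an index $j$ with*
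$$g_j^\omega(x)>\mu\max\{0,\ \|u_j(x)-p_j\|^2-\eta^2\}.$$
*If $x^*(\omega)\ne\bot$, then $p_j$ is within distance $\eta$ of $u_j(x^*(\omega))$.*

*Proof.* Choose finite sets $P_j\subset[0,1]^{d_j}$ such that every point of the cube is within distance $\eta$ of $P_j$. A label is a tuple $p=(p_j)_j$ with $p_j\in P_j$. Let $\ell(x)$ consist of the points nearest to the $u_j(x)$, with ties broken by a fixed numbering. Choose $\ell(\bot)$ arbitrarily. Put
$$q_j=\mu\big(\|u_j\|^2-\operatorname{dist}(u_j,P_j)^2\big),$$
and let $\tau_p$ have the components $(-2\mu p_j,\ \mu\|p_j\|^2)$. Then
$$\psi_{j,p}=\mu\big(\|u_j-p_j\|^2-\operatorname{dist}(u_j,P_j)^2\big)\ \ge\ \mu\max\{0,\|u_j-p_j\|^2-\eta^2\},$$
and (i) and (ii) hold. The ranges $\rho_i$ belonging to the index $j$ add up to at most $2\mu d_j+\mu d_j$. Now apply Lemma 3.1. □

The probability does not depend on $\eta$, so one perturbation serves all scales at once. Note also that the theorem does not localize near-optimal points. It only says that each of them is excluded by one constraint with a quadratic margin.

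### 3.2. Complexity of the Algorithm

**Theorem 3.3.** *Assume (1), let $\omega$ be $\phi$-random, and let $0<\delta<1$. Put $L=\lceil\alpha^{-1}\log_2(M/\epsilon)\rceil$ and*
$$N=4^d\,d!\,m\sum_{l=0}^{L-1}\Big(1+3\sqrt{dm\phi M/\delta}\;2^{(1-\alpha/2)l}\Big)^d .$$
*With probability at least $1-\delta$, both of the following hold.*

*(a) Algorithm 1 stops after at most $N+1$ iterations. In particular, each of its relaxations has at most $m(d!+N)$ simplices.*

*(b) There is an $\epsilon$-sufficient relaxation with at most $m\,d!+N$ simplices.*

*Proof.* We apply Theorem 3.2 to the finest relaxation. Let $Y=X$ and
$$g_j(x)=\min\{\underline f_{j,S}(u_j): u_j\in S\in\mathcal T_j^\epsilon\}-y_j .$$
These functions are lower semicontinuous and do not depend on $\omega$. The conditions $g_j^\omega\le0$ describe the feasible set of $\Pi(\mathcal T^\epsilon)$. Choose $\mu=\delta/(3dm\phi)$ and $\eta^2=\epsilon/\mu$. With probability at least $1-\delta$, the conclusion of Theorem 3.2 holds. Fix such an $\omega$, with $x^*=x^*(\omega)$ and the points $p_j$.

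Call a pair $(j,S)$ *critical* if $S$ is not final for $j$ and contains a point $u$ with
$$\|u-p_j\|^2\le 3M2^{-\alpha l}/\mu,$$
where $l$ is the level of $S$.

*Claim.* Let $\mathcal T$ be obtained by bisecting simplices that are not final. Suppose that the first feasible point $x$ of $\Pi(\mathcal T)$ violates some constraint by more than $\epsilon$. Then there is a $j$ such that $f_j^\omega(u_j)>y_j$ and $(j,S_j)$ is critical.

Each $S'\in\mathcal T_j^\epsilon$ lies in some $S\in\mathcal T_j$. Either $S=S'$, or $S$ is not final and (2) gives $\underline f_{j,S}\le f_j-\epsilon\le\underline f_{j,S'}$ on $S'$. Hence $\Pi(\mathcal T)$ is a relaxation of $\Pi(\mathcal T^\epsilon)$, and $x\preceq x^*$. By (2), no feasible point of $\Pi(\mathcal T^\epsilon)$ violates a constraint by more than $\epsilon$. Thus $x\prec x^*$, and there is a $j$ with
$$f_j^\omega(u_j)-y_j\ \ge\ g_j^\omega(x)\ >\ \max\{0,\ \mu\|u_j-p_j\|^2-\epsilon\}. \tag{5}$$
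If $S_j$ were final, it would belong to $\mathcal T_j^\epsilon$, and $g_j^\omega(x)\le\underline f^\omega_{j,S_j}(u_j)-y_j\le0$ would contradict (5). So $S_j$ is not final, and (5) and (2) give
$$\mu\|u_j-p_j\|^2<\epsilon+2e_j(S_j)<3e_j(S_j).$$
Together with (1), this proves the claim.

We now count the critical pairs. A simplex that is not final has level $l\le L-1$. A ball of radius $R$ meets at most $(2+2R\,2^l)^d$ dyadic cubes of side $2^{-l}$. Here
$$R=3\sqrt{dm\phi M/\delta}\;2^{-\alpha l/2},$$
so by (B) there are at most $N$ critical pairs.

By the claim, every iteration except the last bisects the simplex of a critical pair. No pair is bisected twice, and each iteration adds at most $m$ simplices. This proves (a).

For (b), start from the Kuhn triangulations and bisect simplices of critical pairs until none is left. This takes at most $N$ bisections. By the claim, the resulting relaxation is $\epsilon$-sufficient. □

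**Corollary 3.4.** *Let $d$ be fixed, and let $T$ be the number of iterations of Algorithm 1.*

*(a) If $\alpha=2$, then with probability at least $1-\delta$,*
$$T=O\big(m\,(1+m\phi M/\delta)^{d/2}\log(2M/\epsilon)\big).$$

*(b) If $\alpha=2$ and $d=1$, then $\mathbb E\,T=O\big(m(1+\sqrt{m\phi M})\log(2M/\epsilon)\big)$. If $\alpha=2$ and $d=2$, then $\mathbb E\,T=O\big(m(1+m\phi M)\log^2(2M/\epsilon)\big)$.*

*(c) If $\alpha=1$, then with probability at least $1-\delta$,*
$$T=O\big(m\,(1+m\phi M/\delta)^{d/2}(M/\epsilon)^{d/2}\big).$$

*Proof.* For (a) and (c), evaluate $N$. The algorithm does not depend on $\delta$, so (a) bounds every quantile of $T$. For $d=1$, integrate this bound over $\delta\in(0,1)$. For $d=2$, integrate it over $\delta\ge\epsilon/M$. For smaller $\delta$, use that there are only $O(mM/\epsilon)$ pairs $(j,S)$ with $S$ not final. □

Part (c) shows that even for Lipschitz functions, the exponent is half of that of a uniform grid.

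If $\alpha=2$, $m$ and $d$ are fixed, and $X$ is a polytope, then each relaxation is a union of at most $(d!+N)^m$ polytopes. With probability $1-\delta$, the whole algorithm then reduces to a number of linear programs that is polynomial in $n$, $\phi M/\delta$, and $\log(M/\epsilon)$. In the worst case this class is NP-hard, already for one concave square [18].

### 3.3. A Matching Lower Bound

In this subsection a relaxation may use arbitrary triangulations and an arbitrary convex underestimator on each simplex. It may be chosen with full knowledge of $\omega$.

**Theorem 3.5.** *For every $d$ there are constants $m_0$ and $\gamma>0$ with the following property. For $m\ge m_0$ and $0<\sigma\le\gamma M$, there are an $\epsilon_0>0$ and an instance of (P) with $2m$ quadratic nonlinearities that satisfy (1) with $\alpha=2$, such that the following holds. If the entries of $\omega$ are independent $N(0,\sigma^2)$ variables, then with probability at least $1/2$, for all $\epsilon\le\epsilon_0$, every $\epsilon$-sufficient relaxation has at least*
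$$\gamma\,m\,(mM/\sigma)^{d/2}\log(M/\epsilon)$$
*simplices.*

*Proof.* All constants below depend only on $d$.

*Step 1: The instance.* Let $B=16^d-1$. Choose a maximal set $\mathcal C\subset\{0,1/B,\dots,1\}^m$ in which any two words agree in at most $m/(2d)$ positions. Each word excludes at most $2^m(B+1)^{m-m/(2d)}=2^{-m}(B+1)^m$ words, so $|\mathcal C|\ge2^m$. Distinct words have distance at least $\sqrt{m/2}/B$.

Let $G$ be a standard Gaussian vector in $\mathbb R^m$, and put $h(G)=\max_{v\in\mathcal C}G^\top v$. Sudakov's inequality [4, Theorem 13.4] bounds $\mathbb E\,h(G)$ from below by an absolute constant times the minimum distance times $\sqrt{\ln|\mathcal C|}$. Hence $\mathbb E\,h(G)\ge c_0m$ for some $c_0>0$. Put
$$K=2\ln(4d)/c_0,\qquad m_0=K/c_0,\qquad \mu=\sqrt2K\sigma/m,\qquad M'=M/d .$$
The variables $u_1,\dots,u_m$ are the rows of an $m\times d$ matrix, each of whose columns must lie in the polytope $\operatorname{conv}\mathcal C$. We minimize $\sum_j(y_j+y_j')$ subject to
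$$-M'\|u_j\|^2\le y_j,\qquad (M'+\mu/2)\|u_j\|^2\le y_j'\qquad\text{for } j=1,\dots,m.$$
For small $\gamma$ we have $\mu\le2M'$, so (1) holds. We bound $|y_j|$ and $|y'_j|$ by a number $R$ that, with probability at least $7/8$, exceeds the absolute values of all perturbed nonlinearities. On this event, eliminating $y$ and $y'$ leaves one independent problem per column,
$$\min\{\tfrac\mu2\|w\|^2-\sqrt2\sigma\,G^\top w:\ w\in\operatorname{conv}\mathcal C\}, \tag{6}$$
up to an additive constant. Let $v^*$ be the optimal value of the perturbed instance.

*Step 2: The optimum is not a vertex.* Put $\theta=K/m$. A vertex $v$ solves (6) if and only if $G-\theta v$ lies in the outer normal cone $\mathcal N(v)$. Let $\varphi$ be the density of $G$. Since $\varphi(z+\theta v)\le\varphi(z)e^{-\theta z^\top v}$, the probability that some vertex solves (6) is
$$\sum_v\int_{\mathcal N(v)}\varphi(z+\theta v)\,dz\ \le\ \mathbb E\,e^{-\theta h(G)}\ \le\ e^{-\theta c_0m+\theta^2m/2}\ \le\ \frac1{4d}.$$
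The second inequality is the Gaussian concentration bound [4, Theorem 5.5] for the $\sqrt m$-Lipschitz function $h$.

Thus, with probability at least $3/4$, each of the $d$ optimal columns lies in the relative interior of a face of positive dimension. Column $i$ can then be moved by $\xi_iz^i$ for all $|\xi_i|\le r_0$, where $z^i$ is a difference of two distinct words and $r_0>0$. At the cost of another $1/8$ in probability, we may take $r_0$ to be deterministic. All these events hold together with probability at least $1/2$.

Denote the rows of the moved matrix by $u_j(\xi)$. By optimality, the objective has no linear term in $\xi$, so it is at most $v^*+\mu m\|\xi\|^2/2$. Let $J$ be the set of rows in which all of $z^1,\dots,z^d$ are nonzero. Then $|J|\ge m/2$, and
$$\|u_j(\xi)-u_j(\xi')\|\ge\|\xi-\xi'\|/B\quad\text{for } j\in J .$$

*Step 3: Errors of a sufficient relaxation.* Take an $\epsilon$-sufficient relaxation. Its optimal value is at least $v^*-2m\epsilon$. We may assume that its underestimators are at least $-R$.

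For $j\in J$, pull the simplices of the $j$th concave nonlinearity back to $\xi$-space, and call them cells. On a cell $S$, the difference $E_S$ between the function and its underestimator is nonnegative and concave. It satisfies
$$E_S\Big(\frac{\xi+\xi'}2\Big)\ge\frac{M'}{4B^2}\|\xi-\xi'\|^2\quad\text{for }\xi,\xi'\in S. \tag{7}$$
Let $E_j(\xi)$ be the largest value of $E_S(\xi)$ over the cells containing $\xi$. At the moved matrix, the relaxation allows us to lower each $y_j$, $j\in J$, by $E_j(\xi)$. Therefore
$$\sum_{j\in J}E_j(\xi)\le\mu m\|\xi\|^2/2+2m\epsilon .$$
Consider the scales $r=4^{-l}r_0/2$, $l\ge0$, with $r^2\ge\epsilon/\mu$. For each of them,
$$\sum_{j\in J}E_j(\xi)\le4d\mu m\,r^2\le 6dK\sigma r^2\quad\text{for }\xi\in[0,2r]^d. \tag{8}$$

*Step 4: Counting.* Let $W_r=[r,2r]^d$. If a cell met both $W_r$ and $W_{r'}$ with $r'\le r/4$, then (7) would give an error of at least $M'r^2/(16B^2)$ at a point of $[0,2r]^d$. For small $\gamma$ this contradicts (8). So different scales use different cells.

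Fix $r$, and let $n_j$ cells of row $j$ meet $W_r$. For $C=S\cap W_r$, inequality (7) gives
$$\sup_CE_S\ge \frac{M'}{4B^2}\operatorname{diam}(C)^2\ge \frac{M'}{4B^2}\operatorname{vol}(C)^{2/d}.$$
The mean of a nonnegative concave function on a convex body is at least $1/(d+1)$ times its supremum. Summing over the cells and using Jensen's inequality, we obtain
$$\int_{W_r}E_j\ \ge\ \frac{M'}{4(d+1)B^2}\,r^{d+2}\,n_j^{-2/d}.$$
With (8), this gives $\sum_{j\in J}n_j^{-2/d}\le c_1\sigma/M$ for a constant $c_1$. Jensen's inequality once more yields
$$\sum_{j\in J}n_j\ \ge\ |J|\,\big(|J|M/(c_1\sigma)\big)^{d/2}.$$
As $\epsilon\to0$, there are $\frac14\log_2(1/\epsilon)-O(1)$ scales. Summing over them proves the theorem. □

The polytope in this proof may need a description of size exponential in $m$. The upper bound is independent of this size. Hence Theorem 3.3(b) is tight for $\alpha=2$ and constant $\delta$, and the relaxations of Algorithm 1 exceed this worst-case size by a factor of at most $O(m)$.

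### 3.4. Nonlinear Equations

Theorem 3.3 does not extend to arbitrary equations. In the next statement, a relaxation partitions $[0,1]$ into intervals for each equation, and encloses the graph over each interval in a convex set.

**Proposition 3.6.** *Let $0<\epsilon\le1/16$, $K=\lfloor1/(2\sqrt\epsilon)\rfloor$, and $m=\lceil\log_2(2K+2)\rceil$. Consider the constraints*
$$y_j=u^2+a_ju+b_j,\qquad y_j\in[0,3]\cap K^{-2}\mathbb Z\quad(j=1,\dots,m),\qquad u\in[0,1]\cap K^{-1}\mathbb Z,$$
*with independent $a_j,b_j$ uniform on $[0,1]$. With probability at least $1/2$, for any objective, every $\epsilon$-sufficient relaxation has at least $(K-1)/2=\Omega(\epsilon^{-1/2})$ intervals in total.*

*Proof.* For fixed $u$ and $j$, the equation can be met within $\epsilon$ with probability at most $2\epsilon K^2\le1/2$. So an $\epsilon$-feasible point exists with probability at most $(K+1)2^{-m}\le1/2$. If there is none, an $\epsilon$-sufficient relaxation must be infeasible.

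Suppose that a grid point $u$ has distance at least $1/K$ from all interval endpoints. For each $j$, the convex set over $u$ then contains a vertical segment of length $K^{-2}$ within $[0,3]$, namely the one between the graph and its chord over $[u-1/K,u+1/K]$. This segment contains an admissible $y_j$, so the relaxation is feasible.

Hence each of the $K+1$ grid points is closer than $1/K$ to an endpoint. One endpoint serves at most two grid points, and the number of distinct endpoints exceeds the number of intervals by at most one. □

A logarithmic bound is restored if the equations are well conditioned and the objective is perturbed. We consider
$$\begin{aligned}\min\;&(c+a)^\top w\\ \text{s.t. }& y_j=f_j(u_j)&&\text{for } j=1,\dots,m,\\ &h_i(w)+b_i\le0&&\text{for } i=1,\dots,k,\\ &x\in X.\end{aligned}\tag{E}$$
Here $w=w(x)\in[0,1]^\nu$ is an affine function of $x$, the $h_i$ are affine and 1-Lipschitz, and $k,\nu\ge1$. The vector $(a,b)$ is $\phi$-random with $\phi\ge1$, and $\|c+a\|\le1$ almost surely. The equations are not perturbed. Put
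$$r(x)=\max_j|y_j-f_j(u_j)|,\qquad Y=\{x\in X:r(x)=0\}.$$

**Definition 3.7.** The equations are *$\kappa$-regular*, with $\kappa\ge1$, if almost surely the following hold for all $j$.

(R1) If $x\in X$ satisfies the inequalities of (E) and $r(x)\le1/\kappa$, then some $x'\in Y$, independent of $j$, has $\|w(x)-w(x')\|\le\kappa\,r(x)$ and $\|u_j(x)-u_j(x')\|\le\kappa\sqrt{r(x)}$.

(R2) $\|u_j(x)-u_j(x')\|\le\kappa\|w(x)-w(x')\|$ for all $x,x'\in Y$.

If $w$ contains all variables, this is a Lipschitz error bound for the equations. The point $x'$ need not satisfy the inequalities, so no qualification is imposed on them.

For (E) we use the algorithm of [5] with the simplices of Section 2.1, and none of the three changes in Remark 2.3 is needed. On a selected simplex $S$, the relaxation requires
$$-o_j(S)\le y_j-I_Sf_j(u_j)\le e_j(S)-o_j(S).$$
The algorithm takes any optimal solution $x$ and stops if $r(x)\le\epsilon$. Otherwise it bisects the selected simplices of a set of nonlinearities that includes one attaining $r(x)$.

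**Theorem 3.8.** *Assume (1) with $\alpha=2$, let the equations be $\kappa$-regular, and let $\epsilon<\min\{1,M\}$. With probability at least $1-\delta$, this algorithm stops after at most*
$$1+4^d\,d!\,m\,\Big(1+36\sqrt{d\kappa^3M}\;k\nu\phi/\delta\Big)^d\,\Big\lceil\tfrac12\log_2(M/\epsilon)\Big\rceil$$
*iterations.*

*Proof.* Put $\mu=\delta/(9k\nu\phi)\le1/9$. We apply Lemma 3.1 to the points $(x,z)\in Y\times[-\nu-1,\nu+1]$, with objective $z$ and constraints
$$g_0^\omega=(c+a)^\top w+b_0-z,\qquad g_i^\omega=h_i(w)+b_i\quad(i=1,\dots,k).$$
The auxiliary variable $b_0$ is independent and uniform on $[0,1]$. If (E) has optimal value $v$, the first feasible point is $(x^*,z^*)$ with $x^*$ optimal and $z^*=v+b_0\ge-\nu$. If (E) is infeasible, it is $\bot$.

Labels are pairs $(p,\zeta)$. For $g_0$, we define $p$, $q_0$, and the translations as in Theorem 3.2, with $w$ in place of $u_j$ and $\eta^2=\epsilon/\mu$. Let $\lceil z\rceil_\epsilon$ denote $z$ rounded up to a multiple of $\epsilon$. The label of $(x,z)$ has $\zeta=\lceil z\rceil_\epsilon$, and that of $\bot$ has $\zeta=\nu+3$. For $i\ge1$, let $q_i=-\mu\lceil z\rceil_\epsilon$, which is upper semicontinuous, and translate $b_i$ by $\mu\zeta$. Then
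$$\psi_0\ge\max\{0,\ \mu\|w-p\|^2-\epsilon\},\qquad \psi_i=\mu(\zeta-\lceil z\rceil_\epsilon).$$
Conditions (i) and (ii) hold, and the ranges add up to at most $3\nu\mu+k(2\nu+4)\mu\le\delta/\phi$. So the conclusion of the lemma holds with probability at least $1-\delta$. Let $(p,\zeta)$ be the label of the first feasible point.

Put $p_j=u_j(x^*)$ if (E) is feasible, and $p_j=0$ otherwise. We claim that every iterate $x$ with $t=r(x)>\epsilon$ satisfies
$$\|u_j(x)-p_j\|\le4\sqrt{d\kappa^3t}/\mu\quad\text{for all } j. \tag{9}$$
If $t\ge\mu/(2\kappa)$, the right-hand side is at least $\sqrt d$, and there is nothing to prove. Otherwise take $x'$ from (R1). It satisfies $g_i^\omega\le\kappa t<\mu$ for $i\ge1$.

If (E) were infeasible, then at the point $(x',\nu+1)\prec\bot$ we would have $g_0^\omega\le0\le\psi_0$ and $g_i^\omega<\mu\le\psi_i$. This contradicts the lemma. So (E) is feasible, and since $x$ solves a relaxation,
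$$(c+a)^\top w(x')\le v+\kappa t .$$
Put $z=z^*-2\kappa t/\mu\ge-\nu-1$. At $(x',z)\prec(x^*,z^*)$ we have $\psi_i\ge2\kappa t-\mu\epsilon\ge\kappa t\ge g_i^\omega$ for $i\ge1$. The lemma therefore gives $g_0^\omega>\psi_0$, and so
$$\mu\|w(x')-p\|^2<\epsilon+\kappa t+2\kappa t/\mu\le3\kappa t/\mu .$$
Since $\|w(x^*)-p\|^2\le\epsilon/\mu$, it follows that $\|w(x')-w(x^*)\|\le3\sqrt{\kappa t}/\mu$. Now (R1) and (R2) give (9).

If $j$ attains $r(x)$ and $S_j$ has level $l$, then $\epsilon<t\le e_j(S_j)\le M4^{-l}$. By (9), $S_j$ meets the ball of radius $4\sqrt{d\kappa^3M}\,2^{-l}/\mu$ around $p_j$. Every iteration except the last bisects such a simplex. Counting them as in Theorem 3.3 proves the bound. □

## 4. Application: Compressor Energy Minimization

We show that Theorem 3.8 applies to gas networks of arbitrary topology. The model follows [5, Section 4], but has no resistors and no binding flow bounds on valves.

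### 4.1. The Model

The arcs of a directed graph $(V,A)$ are pipes, valves, and active elements, that is, compressors and control valves. A shortcut is a valve that is always open. The variables are squared pressures $\pi_v\in[\pi^-,\pi^+]$ with $\pi^->0$, flows $q_a$, and binary states $s_a$ of the valves and active elements.

The set $X$ imposes flow conservation, zero flow through closed elements, and $\pi_u=\pi_v$ across open valves. It also imposes $0\le q_a\le q_a^+$ on active elements and $|q_a|\le\bar q$ elsewhere. Here $\bar q$ is the total supply plus the sum of all $q_a^+$.

Each pipe $a=(u,v)$ contributes the Weymouth equation
$$\pi_u-\pi_v=\Lambda_a|q_a|q_a,\qquad\Lambda_a>0 .$$
Pressures, enthalpy changes, and compressor powers are *explicit variables*. Each is defined by an equation as a smooth function of at most three squared pressures or flows of active elements, and its box contains the range of this function. After scaling the arguments to $[0,1]$, condition (1) holds with $\alpha=2$ and $d=3$.

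The vector $w$ consists of the squared pressures, the flows of active elements, the states, and the explicit variables, all scaled to $[0,1]$. The inequalities of (E) are the pressure bounds and linear descriptions of the operating ranges. The latter have big-M terms that make them slack for closed elements. We assume that the perturbed pressure bounds almost surely keep every $\pi_v$ at distance at least $\Delta>0$ from $\pi^-$ and $\pi^+$.

By the *data* we mean $\bar q$, $\Delta$, the $\Lambda_a$, the widths of the boxes, the reciprocals of these numbers, and the Lipschitz constants of the explicit functions and their gradients.

### 4.2. Regularity

The following proof uses standard monotonicity properties of potential-based flows.

**Lemma 4.1.** *The equations are $\kappa$-regular, with $\kappa$ polynomial in $|V|+|A|$ and the data.*

*Proof.* For (R1), let $x$ satisfy the inequalities and have residual $t\le\Delta/|V|$. Keep the states and the flows of active elements. This fixes the node balances in each component $H$ of the graph of pipes and open valves.

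Minimizing $\sum\Lambda_a|q_a|^3/3$ over the pipes of $H$, subject to these balances, gives flows $q'$ and multipliers $\pi'$ that satisfy the pipe and valve equations exactly [6]. A flow cycle can only consist of valves. After removing such cycles, $|q'_a|\le\bar q$. Shift $\pi'$ so that it agrees with $\pi$ at one node of $H$.

Let $D=\pi-\pi'$. Suppose that the sorted values of $D$ on $H$ have a gap larger than $t$, and let $W$ be the set of nodes above the gap. No open valve crosses the cut, and since $H$ is connected, some pipe does. Orient each crossing pipe $a=(u,v)$ out of $W$. Then
$$\Lambda_a(|q_a|q_a-|q_a'|q_a')\ge D_u-D_v-t>0,$$
so $q_a>q_a'$. This is impossible, because $q$ and $q'$ have the same net outflow from $W$.

Hence the values of $D$ on $H$ differ by at most $(|V|-1)t$. Thus $|\pi_v-\pi_v'|\le|V|t\le\Delta$, and $\pi'$ stays in its box. From $(q-q')^2\le2\big||q|q-|q'|q'\big|$ we obtain
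$$|q_a-q_a'|\le\sqrt{2|V|t/\Lambda_a}\quad\text{on pipes}.$$
Recomputing the explicit variables changes them by at most a polynomial multiple of $t$. This proves (R1).

For (R2), let $x,x'\in Y$. If their states differ, then $\|w-w'\|\ge1$, and $\kappa\ge\sqrt3$ suffices. Otherwise consider the flow $q-q'$ on the pipes and open valves. Along its direction, $\pi-\pi'$ decreases strictly on pipes and is constant on valves. So no cycle of this flow contains a pipe. By flow decomposition, $|q_a-q_a'|$ on a pipe is at most the sum of the absolute flow differences on the active elements. All other arguments of nonlinearities are entries of $w$. □

**Corollary 4.2.** *In the model of Section 4.1, let the costs of all entries of $w$ and the right-hand sides of the inequalities be perturbed as in (E). Start the algorithm of [5] from the Kuhn triangulations of the scaled domains, and use longest-edge bisection. With probability at least $1-\delta$, it reaches a given accuracy $\epsilon\le1/2$ after at most $C\log(1/\epsilon)$ iterations. The factor $C$ is polynomial in $|V|+|A|$, the number of inequalities, the data, $\phi$, and $1/\delta$.*

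*Proof.* For $d\le3$, longest-edge bisection agrees with the rule of Section 2.1. Apply Theorem 3.8 and Lemma 4.1. □

## 5. Conclusion

For smooth nonlinear inequalities of fixed dimension, a random affine perturbation of the nonlinearities alone reduces the number of refinements from a power of $1/\epsilon$ to a logarithm, with high probability. The resulting bound on the size of a sufficient relaxation is tight. For equations, such a reduction is impossible in general. It holds for regular equations with perturbed costs and right-hand sides, including those of gas networks.

Three questions remain open. We do not know whether the expected number of iterations is polynomial for $d\ge3$. A gap of a factor $m$ remains between our size bound for Algorithm 1 and the lower bound. Finally, we have not determined whether Theorem 3.3 holds when only violations above $\epsilon$ trigger a bisection.
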